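# The Data-Driven Newsvendor Problem Across Service Levels: A Universal Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of sample average approximation (SAA) in the newsvendor problem is governed by the weighted mean spread (WMS) of demand at the target service level. The WMS can be arbitrarily small, and in the worst case order $\epsilon^{-2}$ samples are needed for relative regret $\epsilon$. This paper asks whether one distribution can be hard at many service levels at once. It cannot. Let $\Gamma_N$ be the geometric mean, over all service levels, of the ratio of SAA's cost to the optimal cost. For every nondegenerate demand distribution with finite mean and every sample size $N$, we prove that $\Pr(\Gamma_N>1+\epsilon)\le e\sqrt N(1+\epsilon)^{-N}$. For small $\epsilon$, the exponential rate is exact for *every* such distribution, and no policy has a better worst-case rate. We also show that the minimax expected value of this aggregate regret is $(1+o(1))(\ln N)/(4N)$, and that SAA attains it.

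*Key words:* newsvendor problem; sample average approximation; weighted mean spread; large deviations; transport-entropy inequality

## 1. Introduction

A newsvendor with underage cost $b$ and overage cost $h$ should order the demand quantile at the *service level* $\beta=b/(b+h)$. When only $N$ demand observations are available, the SAA method orders the corresponding sample quantile. Levi, Perakis and Uichanco (2015) identified the feature of demand that controls the relative regret of this order. It is the weighted mean spread

$$w(\beta)=\big[E(D\mid D\ge q^*)-E(D\mid D\le q^*)\big]\,f(q^*),$$

where $q^*$ is the optimal order and $f$ is the demand density. Their probability bound has an exponent proportional to $N\epsilon\,w(\beta)$. To obtain a guarantee that does not involve the unknown $w(\beta)$, they assume that demand is log-concave.

Some assumption is necessary when $\beta$ is fixed in advance, because the distribution may have a gap in its support near the $\beta$ quantile. However, such a distribution is tailored to one value of $\beta$, whereas one demand history often serves many. A forecasting group may publish all quantiles of demand, for example, and planners then use them as margins and salvage values change.

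This suggests treating the WMS as a function of the service level. Can it be small at many levels simultaneously? Which distributions are hard to learn when accuracy is measured across levels? We find that, at the exponential scale, they are all equally hard.

### 1.1. Contributions and Insights

We measure accuracy by $\Gamma_N$, the geometric mean over $\beta\in(0,1)$ of SAA's cost divided by the optimal cost.

**1.1.1. A Fast Rate for Every Distribution.** We prove that $E[\Gamma_N^N]\le e\sqrt N$ (Theorem 1). This gives a probability bound whose exponent is linear in $\epsilon$ for small $\epsilon$ and which contains no distribution parameter. The bound holds for all $N$ and $\epsilon$, applies to SAA without a bias, and allows atoms, gaps and heavy tails.

**1.1.2. A Universal Exponent.** Ordering according to a wrong distribution $G$ when demand follows $F$ raises the geometric mean cost by a factor of at most $e^{\mathrm{KL}(G\|F)}$. For every $F$, equality is attained by some $G\neq F$ (Theorem 2). It follows that all distributions have the same large deviations exponent, $\ln(1+\epsilon)$, for small $\epsilon$ (Theorem 3). No policy improves this exponent in the worst case (Theorem 4).

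**1.1.3. The Minimax Expected Regret.** The integral of $1/w$ over any range of service levels obeys a sharp distribution-free bound (Proposition 1). We use it to show that SAA has $E[\Gamma_N-1]\le(\ln N)/(4N)+O(1/N)$. Neither the logarithm nor the constant $1/4$ can be improved by any policy (Theorem 5).

### 1.2. Literature Review

At a fixed service level, Levi et al. (2007, 2015) show that order $\epsilon^{-2}$ samples suffice for every distribution, and Cheung and Simchi-Levi (2019) show that this many are necessary. Besbes and Mouchtaki (2023) determine the exact worst-case expected relative regret, which has order $N^{-1/2}$. Faster rates have been proved under log-concavity (Levi et al. 2015), a density lower bound (Lin et al. 2022, Lyu et al. 2024), and a clustering condition that also covers increasing failure rates (Chen and Ma 2024). These results fix the service level and restrict the distribution. We leave the distribution unrestricted and aggregate over levels.

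*Additive* regret has been aggregated in the forecasting literature. The integral of the newsvendor loss over $\beta$ is half the continuous ranked probability score (Gneiting and Ranjan 2011), and an empirical distribution inflates the expected score by the factor $1+1/N$ (Ferro et al. 2008). This identity implies an expected relative regret of order $1/N$ on average over any fixed interior range of levels. It does not give exponential tail bounds or the sharp constants obtained here.

For two-point demand, our moment bound reduces, up to a constant factor, to the binomial inequality of Maurer (2004). For $N=1$, the estimate behind it is a limiting case of the inequality of Berwald (1947) for concave functions.

Theorem 2 is a transport-entropy inequality in the sense of Talagrand (1996). Gozlan (2007) and Cordero-Erausquin (2017) give such inequalities with other distribution-dependent costs. The idea of deriving one from concentration of the empirical measure is taken from Gozlan (2009). The Hardy inequality behind Proposition 1 is a dual form of the Poincaré inequality weighted by the Stein kernel (Cacoullos 1982, Saumard 2019). Our lower bound on expected regret uses the van Trees inequality, as Besbes and Muharremoglu (2013) and Lyu et al. (2024) do at a single level. To our knowledge, Theorems 1–5 are new.

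### 1.3. Outline

Section 2 sets up the model, and Section 3 proves the probability bound. Section 4 shows that its exponent is exact. Section 5 returns to the WMS and treats expected regret, and Section 6 concludes. Proofs omitted from the text appear in the companion that follows the references.

## 2. The Newsvendor Problem Across Service Levels

Let $\mathbb F$ be the family of distributions on $[0,\infty)$ that have a finite mean and are not concentrated at one point. Demand $D$ has cdf $F\in\mathbb F$, mean $\mu$, and quantile function $Q(u)=\inf\{q:F(q)\ge u\}$. Cost ratios do not depend on $b+h$, so we set $b+h=1$ and write

$$C_\beta(q)=E\big[\beta(D-q)^++(1-\beta)(q-D)^+\big],\qquad V(\beta)=\min_qC_\beta(q)=C_\beta(Q(\beta)).$$

The cost has the two standard forms

$$C_\beta(q)=E(q-D)^++\beta(\mu-q)=(1-\beta)\int_0^qF+\beta\int_q^\infty(1-F).$$

Let $K(\beta,u)=\min\{\beta(1-u),u(1-\beta)\}$. Since $E(Q(u)-D)^+=\int_0^u(Q(u)-Q(v))\,dv$, these forms give

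$$V(\beta)=\int_0^\beta(\mu-Q(u))\,du=\int_0^\infty K(\beta,F(x))\,dx.\tag{1}$$

Writing $V'=\mu-Q$, they also give

$$T_\beta(u)\triangleq C_\beta(Q(u))=V(u)+(\beta-u)V'(u)\ge0,\qquad\beta\in[0,1],\ u\in(0,1).\tag{2}$$

Thus the cost of a fixed order, as a function of $\beta$, is a tangent line of $V$. The function $V$ is concave and absolutely continuous on $[0,1]$, positive on $(0,1)$, and zero at both endpoints. By concavity,

$$V(\beta)\ge V(u)\min\Big\{\frac\beta u,\frac{1-\beta}{1-u}\Big\}.\tag{3}$$

In particular, $\ln V$ is integrable. We write $\bar V=\exp\int_0^1\ln V$.

Given an independent sample of size $N$, the SAA order $\hat Q_N(\beta)$ is the $\lceil N\beta\rceil$th smallest observation. A *policy* is any measurable, possibly randomized, rule that maps the sample and $\beta$ to an order.

**Definition 1 (Aggregate Cost Ratio).** For a measurable schedule of orders $q:(0,1)\to[0,\infty)$, let

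$$\Gamma(q)=\exp\int_0^1\ln\frac{C_\beta(q(\beta))}{V(\beta)}\,d\beta.\tag{4}$$

We call $\Gamma(q)-1$ the *aggregate relative regret*, and we write $\Gamma_N=\Gamma(\hat Q_N)$.

The geometric mean is the usual summary of performance ratios (Fleming and Wallace 1986). The arithmetic mean would not be useful here. For uniform demand it is almost surely infinite under SAA, because $V$ vanishes linearly at the endpoints.

### 2.1. Known Bounds at a Single Service Level

An order $q$ is *$\epsilon$-optimal* at level $\beta$ if $C_\beta(q)\le(1+\epsilon)V(\beta)$. For $\epsilon\le1$, Levi et al. (2015) bound the probability that $\hat Q_N(\beta)$ is not $\epsilon$-optimal by

$$2\exp\Big(-\frac{N\epsilon^2}{18+8\epsilon}\min\{\beta,1-\beta\}\Big).\tag{5}$$

If the density decreases beyond $Q(\beta)$, they show that a suitably biased SAA order satisfies a bound asymptotic to $2\exp(-N\epsilon\,w(\beta)/4)$ as $\epsilon\to0$.

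The hardest distributions at a single level have two support points (Besbes and Mouchtaki 2023). Suppose that $D\in\{0,1\}$ with $\Pr(D=0)=p$, and let $\hat p$ be the fraction of zeros in the sample. SAA errs only at levels between $p$ and $\hat p$, so

$$\ln\Gamma_N=\int_p^{\hat p}\ln\frac{\beta(1-p)}{(1-\beta)p}\,d\beta=\hat p\ln\frac{\hat p}p+(1-\hat p)\ln\frac{1-\hat p}{1-p}.\tag{6}$$

This is a binary Kullback–Leibler divergence, whose typical size is $1/N$. The next section shows that essentially the same tail bound holds for every distribution.

## 3. Distribution-Free Analysis of Aggregate SAA Accuracy

**Theorem 1 (Universal bound).** *For every $F\in\mathbb F$ and every $N\ge1$,*

$$E\big[\Gamma_N^N\big]\le\frac{N!\,e^N}{N^N}\le e\sqrt N.\tag{7}$$

*Consequently, for every $\epsilon>0$,*

$$\Pr(\Gamma_N\ge1+\epsilon)\le e\sqrt N\,(1+\epsilon)^{-N}.\tag{8}$$

For example, take $N=100$. Whatever the distribution, the first inequality in (7) bounds the aggregate relative regret by 3.3% in expectation, and by 6.5% with probability 0.95.

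For two-point demand, (6) and Theorem 1 of Maurer (2004) give $E[\Gamma_N^N]\ge\sqrt N$ for $N\ge2$. Hence (7) is tight up to a constant factor.

### 3.1. Proof of the Universal Bound

We compare $\Gamma_N^N$ with a product of $N$ costs, one for each order statistic, evaluated on an equally spaced grid of service levels. The main step is to show that the expected product does not change when the grid is shifted. We may then move the grid to a position where the product can be bounded by successive integration.

Represent the ordered sample as $Q(U_1),\dots,Q(U_N)$, where $U_1<\dots<U_N$ are uniform order statistics. For a shift $s\in[0,1]$, define $P_0^s\equiv1$ and

$$P_k^s(u)=N\int_0^uT_{(k-1+s)/N}(v)\,P_{k-1}^s(v)\,dv,\qquad k=1,\dots,N.\tag{9}$$

These functions are absolutely continuous on $[0,1]$, because $V'$ is integrable. The order statistics have joint density $N!$, so

$$E\prod_{k=1}^NT_{(k-1+s)/N}(U_k)=\frac{N!}{N^N}\,P_N^s(1).\tag{10}$$

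**Lemma 1 (Shift Lemma).** *The value $P_N^s(1)$ does not depend on $s$.*

*Proof.* Let $A(u)=V(u)-uV'(u)$, so that $T_\beta=A+\beta V'$. Define coefficients by $\gamma_0=1$ and $(i+1)\gamma_{i+1}=(i+s-1)\gamma_i$, and set

$$\tilde P_k=\sum_{i=0}^k\gamma_i\,V^i\,P_{k-i}^1.$$

By (9), $(P_j^1)'=(NA+jV')P_{j-1}^1$ for $j\ge1$. Therefore, for $k\ge1$ and almost everywhere,

$$\begin{aligned}\tilde P_k'&=\sum_{i=0}^{k-1}V^iP_{k-1-i}^1\Big[(i+1)\gamma_{i+1}V'+\gamma_i\big(NA+(k-i)V'\big)\Big]\\&=\big(NA+(k-1+s)V'\big)\,\tilde P_{k-1}.\end{aligned}$$

Moreover, $\tilde P_0\equiv1$, and $\tilde P_k(0)=0$ for $k\ge1$ because $V(0)=0$. Thus $\tilde P_k$ satisfies (9) and equals $P_k^s$. Since $V(1)=0$, only the term $i=0$ remains at $u=1$. This gives $P_N^s(1)=P_N^1(1)$. Q.E.D.

**Lemma 2.** $P_N^1(1)\le e^N\bar V^N$.

*Proof.* For $k=0,\dots,N$ and $u\in(0,1)$, define the locally Lipschitz function

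$$H_k(u)=V(u)^{k-Nu}\exp\Big(Nu+N\int_0^u\ln V\Big).$$

Almost everywhere,

$$(\ln H_k)'=N+(k-Nu)\frac{V'}V=\frac{N\,T_{k/N}}V\ge0.$$

Since $H_k=VH_{k-1}$, it follows that $H_k'=NT_{k/N}H_{k-1}$ for $k\ge1$.

By (3), $u\ln V(u)\to0$ as $u\to0$, and $(1-u)\ln V(u)\to0$ as $u\to1$. Hence $H_0(0+)=1$ and $H_N(1-)=e^N\bar V^N$.

The function $H_0$ is nondecreasing, so $P_0^1\le H_0$. If $P_{k-1}^1\le H_{k-1}$, then (9) gives $P_k^1(u)\le\int_0^uH_k'\le H_k(u)$. By induction, $P_N^1\le H_N$. Now let $u\to1$. Q.E.D.

*Proof of Theorem 1.* For $\beta\in((k-1)/N,k/N]$, the cost of SAA is $T_\beta(U_k)$, which is affine in $\beta$. Jensen's inequality on each of these intervals gives

$$\Gamma_N^N=\bar V^{-N}\prod_{k=1}^N\exp\Big(N\int_{(k-1)/N}^{k/N}\ln T_\beta(U_k)\,d\beta\Big)\le\bar V^{-N}\prod_{k=1}^NT_{(k-1/2)/N}(U_k).$$

Take expectations, and apply (10) with $s=1/2$, followed by Lemmas 1 and 2. This proves the first inequality in (7). The second is Stirling's bound, and (8) follows from Markov's inequality. Q.E.D.

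### 3.2. Implications for Individual Service Levels

The integrand in (4) is nonnegative. Hence, with probability at least $1-\delta$, the set of levels at which SAA is not $\epsilon$-optimal has Lebesgue measure at most

$$\frac{\ln(e\sqrt N/\delta)}{N\ln(1+\epsilon)}.$$

Theorem 1 also contains a bound of the type (5). Suppose that $q=\hat Q_N(\beta_0)$ is not $\epsilon$-optimal at $\beta_0$, and that $q>q^*=Q(\beta_0)$. The case $q<q^*$ is symmetric. Let $r=\ln(1+\epsilon)$, and let $t$ be the log-odds of $\beta$ minus the log-odds of $\beta_0$.

The function $\ln[C_\beta(q)/C_\beta(q^*)]$ is 1-Lipschitz in $t$, so it exceeds $r-t$ for $0\le t\le r$. At these levels $\hat Q_N(\beta)\ge q$, and convexity gives $C_\beta(\hat Q_N(\beta))\ge C_\beta(q)$. Since $d\beta/dt\ge\beta_0(1-\beta_0)e^{-t}$, integration yields $\ln\Gamma_N\ge\beta_0(1-\beta_0)(r-1+e^{-r})$. The failure probability at $\beta_0$ is therefore at most

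$$e\sqrt N\exp\big(-N\beta_0(1-\beta_0)(r-1+e^{-r})\big),$$

where $r-1+e^{-r}\sim\epsilon^2/2$ as $\epsilon\to0$. This explains the square in (5): an error of size $\epsilon$ at one level need only persist over a range of levels whose width has order $\epsilon$.

## 4. Tightness of the Bound

A distribution-free bound is usually attained only by special distributions. In this section we show that the exponent in (8) is attained by all of them.

### 4.1. An Entropy Inequality

Let $G$ be a distribution on $[0,\infty)$ with quantile function $Q_G$. Let $\mathrm{KL}(G\|F)=\int\ln(dG/dF)\,dG$, which is taken to be infinite if $G$ is not absolutely continuous with respect to $F$. Costs are always evaluated under $F$.

**Theorem 2 (Cost of a wrong distribution).** *For every $F\in\mathbb F$ and every $G$,*

$$\ln\Gamma(Q_G)\le\mathrm{KL}(G\|F).\tag{11}$$

*Equality holds when $dG/dF=1+\theta(x-\mu)$ with $0\le\theta<1/\mu$. Moreover, if the sample is drawn from $G$, then*

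$$E[\ln\Gamma_N]\le\mathrm{KL}(G\|F)+\frac{\ln(e\sqrt N)}N.\tag{12}$$

The equality cases are mixtures of $F$ and its size-biased version. Among all forecast errors with the same divergence, a linear tilt of the demand distribution is therefore the most costly.

### 4.2. The Same Exponent for Every Distribution

Let $\tau(F)=E[(D/\mu)\ln(D/\mu)]$, which lies in $(0,\infty]$ for every $F\in\mathbb F$.

**Theorem 3 (Universal exponent).** *For every $F\in\mathbb F$ and every $\epsilon$ with $0<\ln(1+\epsilon)<\tau(F)$,*

$$\lim_{N\to\infty}\frac1N\ln\Pr(\Gamma_N>1+\epsilon)=-\ln(1+\epsilon).$$

Some restriction on $\epsilon$ is needed, since $\Gamma_N$ is bounded when demand is bounded. The stated range includes $\epsilon\le0.21$ for uniform demand on $[0,B]$, and $\epsilon\le0.52$ for exponential demand.

Theorem 3 answers the question of which distributions are hard. At one level, accuracy depends on the distribution through $w(\beta)$. Across levels, the exponent does not depend on the distribution at all. The next result shows that the exponent is also minimax optimal.

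**Theorem 4 (Lower bound for all policies).** *For every policy, every $N\ge1$ and every $\epsilon>0$, there is a two-point distribution under which the policy's aggregate cost ratio satisfies*

$$\Pr(\Gamma\ge1+\epsilon)\ge\frac{(1+\epsilon)^{-(N+1)}}{\sqrt{8(N+1)}}.$$

## 5. Weighted Mean Spread and Expected Regret

Theorem 1 and Jensen's inequality give $E[\Gamma_N-1]\le(\ln N)/(2N)+O(1/N)$. To find the sharp constant, we study the WMS as a function of the service level.

### 5.1. A Sharp Bound on the Reciprocal WMS

Let $dQ$ be the Stieltjes measure of $Q$ on $(0,1)$. It is the image under $F$ of Lebesgue measure on $\{x:0<F(x)<1\}$. Define

$$\nu(du)=\frac{u(1-u)}{V(u)}\,dQ(u).$$

Suppose that $F$ has a positive density on an interval that carries all of its mass. Then $dQ(\beta)=d\beta/f(Q(\beta))$, and the difference of conditional means in the definition of $w$ equals $V(\beta)/(\beta(1-\beta))$. Therefore

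$$\nu(d\beta)=\frac{d\beta}{w(\beta)}.$$

The measure $\nu$ thus extends the reciprocal WMS to all of $\mathbb F$.

**Proposition 1.** *For every $F\in\mathbb F$ and $0<\beta_1\le\beta_2<1$,*

$$\nu([\beta_1,\beta_2])\le1+\frac14\ln\frac{\beta_2(1-\beta_1)}{\beta_1(1-\beta_2)}.\tag{13}$$

*For each such interval, some $F\in\mathbb F$ attains equality.*

*Proof.* Let $\phi(u)=\sqrt{u(1-u)}$ on $[\beta_1,\beta_2]$, and extend $\phi$ linearly on each side so that $\phi(0)=\phi(1)=0$. By (2), $|V'|/V\le1/\min\{u,1-u\}$, so $\phi^2V'/V$ vanishes at both endpoints. Integration by parts with $dQ=-dV'$ gives

$$\nu([\beta_1,\beta_2])\le\int\frac{\phi^2}V\,dQ=\int_0^1\Big(2\phi\phi'\frac{V'}V-\phi^2\frac{V'^2}{V^2}\Big)du\le\int_0^1\phi'^2\,du.$$

The last integral equals

$$(1-\beta_1)+\beta_2+\int_{\beta_1}^{\beta_2}\Big(\frac1{4u(1-u)}-1\Big)du,$$

which is the right side of (13).

Since $\phi$ is concave, there is a distribution whose quantile function equals $\phi'(0)-\phi'$ almost everywhere. It has $V=\phi$, and $dQ$ is carried by $[\beta_1,\beta_2]$. Both inequalities are then equalities. Q.E.D.

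For example, the harmonic mean of the WMS over service levels from 50% to 99% is always at least 0.228. The pointwise bound $w(\beta)\ge\min\{\beta,1-\beta\}$, which Levi et al. (2015) prove for log-concave demand, gives 0.125 on the same range.

### 5.2. The Minimax Expected Regret

**Theorem 5 (Minimax expected regret).** *There is an absolute constant $c$ such that, for all $N\ge1$,*

$$\sup_{F\in\mathbb F}E[\Gamma_N-1]\le\frac{\ln N}{4N}+\frac cN.$$

*Conversely, as $N\to\infty$,*

$$\inf_{\text{policies}}\ \sup_{F\in\mathbb F}E[\Gamma-1]\ge(1-o(1))\frac{\ln N}{4N}.$$

The constant has a simple informal explanation. For a smooth distribution, the expected relative regret at level $\beta$ is approximately $1/(2Nw(\beta))$. A sample of size $N$ resolves the levels between $1/N$ and $1-1/N$, and (13) bounds the integral of $1/w$ over these levels by $1+\frac12\ln N$. The proof in EC.4 makes this argument uniform over $\mathbb F$. The hard instances in EC.5 are discrete versions of the Student distribution with two degrees of freedom, for which $w(\beta)=4\beta(1-\beta)$.

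## 6. Conclusions

The slow worst-case rate in the data-driven newsvendor problem requires a distribution that is matched to the service level. When accuracy is measured across levels, SAA converges quickly for every distribution, its large deviations exponent is the same for all of them, and its worst-case expected regret is optimal to first order.

Two questions remain open. Theorems 1 and 4 leave the polynomial factor in the minimax tail probability between $N^{-1/2}$ and $N^{1/2}$. Also, the Shift Lemma relies on equal weighting of the service levels, and we do not know the sharp finite-sample bound for other weights.

# Companion: Proofs

## EC.1. Proof of Theorem 2

We use the Gibbs variational inequality: for probability measures $P,P_0$ and a nonnegative random variable $Z$,

$$E_P[Z]\le\mathrm{KL}(P\|P_0)+\ln E_{P_0}[e^Z].\tag{EC.1}$$

Take $P=G^{\otimes N}$, $P_0=F^{\otimes N}$ and $Z=N\ln\Gamma_N$. Together with (7), this gives (12).

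Suppose that the sample is drawn from $G$. By the Glivenko–Cantelli theorem, almost surely $\hat Q_N(\beta)\to Q_G(\beta)$ at every continuity point of $Q_G$. The integrand in (4) is nonnegative and continuous in the order, so Fatou's lemma gives

$$\liminf_{N\to\infty}\ln\Gamma_N\ge\ln\Gamma(Q_G)\quad\text{almost surely}.\tag{EC.2}$$

A second application of Fatou's lemma, now in (12), proves (11).

For the equality case, let

$$g(u)=1+\theta(Q(u)-\mu)=1-\theta V'(u)>0,\qquad B(u)=\int_0^ug=u-\theta V(u).$$

The function $B$ is an increasing, absolutely continuous bijection of $[0,1]$. If $U$ has density $g$, then $Q(U)$ has distribution $G$. Hence $Q_G(B(u))=Q(u)$. By (2),

$$C_{B(u)}(Q(u))=V(u)-\theta V(u)V'(u)=V(u)g(u).$$

The substitution $\beta=B(u)$ now gives

$$\ln\Gamma(Q_G)=\int_0^1g\ln(Vg)-\int_0^1\ln V=\int_0^1g\ln g-\theta\int_0^1V'\ln V.$$

The first term on the right is $\mathrm{KL}(G\|F)$. The last integral converges absolutely because $V$ is bounded and unimodal, and it equals $[V\ln V-V]_0^1=0$. Q.E.D.

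## EC.2. Proof of Theorem 3

The upper bound is (8). For the lower bound, let $r=\ln(1+\epsilon)$ and fix $r<r_1<r_2<\tau(F)$. We first find a distribution $G$ with

$$\ln\Gamma(Q_G)>r\quad\text{and}\quad\mathrm{KL}(G\|F)\le r_2.\tag{EC.3}$$

*Case 1: $\tau(F)<\infty$.* By dominated convergence, the divergence of the linear tilt in Theorem 2 is continuous in $\theta\in[0,1/\mu]$. Its values at the two ends are $0$ and $\tau(F)$. The tilt with divergence $r_1$ therefore satisfies (EC.3).

*Case 2: $\tau(F)=\infty$.* All moments of order greater than one are infinite. Hence there are $x_n\to\infty$ with $-\ln\Pr(D>x_n)\le(1+o(1))\ln x_n$. Let $\lambda_n=r_1/\ln x_n$ and

$$G_n=(1-\lambda_n)F+\lambda_nF(\,\cdot\mid D>x_n).$$

By convexity, $\mathrm{KL}(G_n\|F)\le-\lambda_n\ln\Pr(D>x_n)\le r_1+o(1)$. For $\beta>1-\lambda_n$, the order $Q_{G_n}(\beta)$ is at least $x_n$ and costs at least $(1-\beta)(x_n-\mu)$, while $V(\beta)\le\mu$. Thus

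$$\ln\Gamma(Q_{G_n})\ge\lambda_n\Big(\ln\frac{x_n-\mu}\mu+\ln\lambda_n-1\Big)\to r_1,$$

and (EC.3) holds for large $n$.

Now let $p_N$ and $p_N'$ be the probabilities of the event $\{\Gamma_N>1+\epsilon\}$ when the sample is drawn from $F$ and from $G$, respectively. By (EC.2) and (EC.3), $p_N'\to1$. Since $G$ is absolutely continuous with respect to $F$, we have $p_N>0$ for large $N$. Apply (EC.1) with $Z$ equal to $\ln(1/p_N)$ times the indicator of this event. This gives

$$p_N'\ln(1/p_N)\le Nr_2+\ln2.$$

Hence $\liminf N^{-1}\ln p_N\ge-r_2$. Letting $r_2\downarrow r$ completes the proof. Q.E.D.

## EC.3. Proof of Theorem 4

Let $n$ be the even member of $\{N,N+1\}$. We may regard the policy as using $n$ observations, since it can ignore one. Choose $p\in(0,1/2)$ with $4p(1-p)=(1+\epsilon)^{-2}$. Let $F_1$ and $F_2$ be the distributions on $\{0,1\}$ that put mass $p$ and $1-p$ at zero. Superscripts will indicate the distribution used to evaluate costs.

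Orders above one are dominated under both distributions. For $q\in[0,1]$,

$$C_\beta^1(q)=\beta(1-p)(1-q)+(1-\beta)pq,\qquad C_\beta^2(q)=\beta p(1-q)+(1-\beta)(1-p)q.$$

By the Cauchy–Schwarz inequality,

$$C_\beta^1(q)\,C_\beta^2(q)\ge p(1-p)\big[\beta(1-q)+(1-\beta)q\big]^2\ge p(1-p)\min\{\beta,1-\beta\}^2.$$

Direct integration gives $\bar V=p(1-p)/e$ for both distributions, and $\exp\int_0^1\ln\min\{\beta,1-\beta\}\,d\beta=1/(2e)$. Every schedule therefore satisfies

$$\Gamma^1\,\Gamma^2\ge\frac1{4p(1-p)}=(1+\epsilon)^2.$$

So at least one of the two ratios is at least $1+\epsilon$.

A sample with exactly $n/2$ zeros has the same likelihood under $F_1$ and $F_2$. Summing over these samples, and averaging over any randomization of the policy, we obtain

$$\Pr\nolimits_1(\Gamma^1\ge1+\epsilon)+\Pr\nolimits_2(\Gamma^2\ge1+\epsilon)\ge\binom n{n/2}\big(p(1-p)\big)^{n/2}\ge\frac{(1+\epsilon)^{-n}}{\sqrt{2n}}.$$

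One of the two probabilities is at least half of the right side. Q.E.D.

## EC.4. Proof of Theorem 5: Upper Bound

Throughout, $c$ denotes an absolute constant that may change from line to line. By (7), we may assume that $N\ge4$.

*Step 1: Reduction to expected relative regret.* Let $z=\ln(e\sqrt N)/N$. By (8), $\ln\Gamma_N$ is stochastically dominated by $z$ plus an exponential variable with mean $1/N$. The function $e^x-1-x$ increases on $[0,\infty)$, so

$$E[\Gamma_N-1-\ln\Gamma_N]\le\frac{Ne^z}{N-1}-1-z-\frac1N\le\frac cN.$$

Let $\rho(\beta)$ be the expected relative regret of SAA at level $\beta$. By Jensen's inequality, $E[\ln\Gamma_N]\le\int_0^1\ln(1+\rho(\beta))\,d\beta$, so it suffices to bound this integral.

Let $Y_u$ be a Binomial$(N,u)$ variable divided by $N$. We have $C_\beta(q)-V(\beta)=\int_{Q(\beta)}^q(F(x)-\beta)\,dx$, and $\hat Q_N(\beta)\le x$ exactly when the empirical cdf at $x$ is at least $\beta$. These facts give the representation used by Lin et al. (2022) and Chen and Ma (2024):

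$$V(\beta)\rho(\beta)=\int R(\beta,u)\,dQ(u),\tag{EC.4}$$

where

$$R(\beta,u)=(\beta-u)^+\Pr(Y_u\ge\beta)+(u-\beta)^+\Pr(Y_u<\beta).$$

Note that $R(\beta,u)=R(1-\beta,1-u)$ unless $N\beta$ is an integer.

*Step 2: Extreme levels.* Let $\beta<1/N$. For $u\le\beta$,

$$R(\beta,u)\le\beta Nu\le2K(\beta,u).$$

For $u>\beta$,

$$R(\beta,u)\le u(1-u)^N\le\frac{1-u}N=\frac{K(\beta,u)}{N\beta}.$$

By (1) and (EC.4), $\rho(\beta)\le2/(N\beta)$. Hence $\int_0^{1/N}\ln(1+\rho)\le c/N$. The levels above $1-1/N$ are treated symmetrically.

*Step 3: Central levels.* Write $\sigma^2=u(1-u)$. By (3) and (EC.4),

$$\int_{1/N}^{1-1/N}\rho(\beta)\,d\beta\le\int W\,d\nu,$$

where

$$W(u)=\frac1{\sigma^2}\int_{1/N}^{1-1/N}R(\beta,u)\max\Big\{\frac u\beta,\frac{1-u}{1-\beta}\Big\}d\beta.$$

We have $W(u)=W(1-u)$, and we claim that

$$W(u)\le\begin{cases}cu,&0<u<1/N,\\[4pt]\dfrac1{2N}+\dfrac c{N\sqrt{Nu}},&1/N\le u\le1/2.\end{cases}\tag{EC.5}$$

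First let $u<1/N$, and put $S=NY_u$. Then

$$W(u)=\frac1u\,E\int_{1/N}^{1-1/N}\frac{\beta-u}{1-\beta}\,\mathbf 1\{\beta\le S/N\}\,d\beta.$$

The integral is zero unless $S\ge2$. Wherever the integrand is nonzero we have $1/(1-\beta)\le S+1$, because $N/(N-j)\le j+1$ for $0\le j\le N-1$. Hence

$$W(u)\le\frac{E[(S+1)S^2\mathbf 1\{S\ge2\}]}{2uN^2}\le\frac{c\,E[S(S-1)+S(S-1)(S-2)]}{uN^2}\le cu.$$

Next let $1/N\le u\le1-1/N$. The maximum in $W$ equals $1+(u-\beta)/\beta$ for $\beta<u$, and $1+(\beta-u)/(1-\beta)$ for $\beta>u$. Also,

$$\int_0^1R(\beta,u)\,d\beta=\tfrac12E(Y_u-u)^2=\frac{\sigma^2}{2N}.$$

Therefore

$$W(u)\le\frac1{2N}+J(u)+J(1-u),\qquad J(u)=\frac1{\sigma^2}\int_{1/N}^u\frac{(u-\beta)^2}\beta\Pr(Y_u<\beta)\,d\beta.$$

Since $N\sigma^2\ge1/2$, the binomial fourth moment satisfies $E(Y_u-u)^4\le5\sigma^4/N^2$. Split the integral at $\beta=u/2$, and apply the Hölder and Markov inequalities. Using $\sigma^2\le u$, we get

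$$\begin{aligned}J(u)&\le\frac{2E|Y_u-u|^3}{3u\sigma^2}+\frac{u^2\ln(Nu)}{\sigma^2}\Pr(Y_u<u/2)\\&\le\frac{c\,\sigma}{uN^{3/2}}+\frac{c\,\sigma^2\ln(Nu)}{u^2N^2}\le\frac c{N\sqrt{Nu}}.\end{aligned}$$

Applying this estimate at $u$ and at $1-u$ proves (EC.5).

*Step 4: Summation.* By Proposition 1, $\nu([1/N,1-1/N])\le1+\frac12\ln N$. The term $1/(2N)$ in (EC.5) thus contributes at most $(\ln N)/(4N)+1/(2N)$ to $\int W\,d\nu$.

Proposition 1 also shows that each set $[v,2v]\cap(0,1/2]$, and its mirror image about $1/2$, has $\nu$-measure less than 2. Take $v=2^j/N$ with $j\in\mathbb Z$. The remaining terms of (EC.5) then contribute at most

$$\frac cN\Big(\sum_{j<0}2^j+\sum_{j\ge0}2^{-j/2}\Big)\le\frac cN.$$

Combining this with Steps 1 and 2, and using $\ln(1+\rho)\le\rho$ on the central levels, proves the upper bound. Q.E.D.

## EC.5. Proof of Theorem 5: Lower Bound

We bound the Bayes risk under a suitable prior. By conditioning on its randomization, we may assume that the policy is deterministic. Fix a small $\eta>0$. All constants implied by $O(\cdot)$ are absolute.

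*Step 1: The prior.* Let $L(t)=1/(1+e^{-t})$ and $m=\lfloor(1-\eta)(\ln N)/\eta\rfloor$. For $|i|\le m$, define

$$v_i=L(i\eta),\qquad\sigma_i^2=v_i(1-v_i),\qquad I_i=[L(i\eta-\eta^2),\,L(i\eta+\eta^2)].$$

The intervals $I_i$ are disjoint. Put $x_{-m}=0$ and $x_{i+1}=x_i+1/\sigma_i$. Given $\mathbf u\in\prod_iI_i$, let demand be supported on $\{x_{-m},\dots,x_{m+1}\}$, with $F(x_i)=u_i$ for $|i|\le m$.

Under the prior, the $u_i$ are independent, and $u_i$ has the squared-cosine density on $I_i$ that vanishes at both ends. This density has Fisher information $4\pi^2/|I_i|^2$. We set $u_{-m-1}=v_{-m-1}=0$ and $u_{m+1}=v_{m+1}=1$.

The functions $\ln L$, $\ln(1-L)$ and $\ln L'$ are 1-Lipschitz. Therefore

$$|I_i|=(2+O(\eta))\,\eta^2\sigma_i^2,\qquad u_i-u_{i-1}\ge(1-O(\eta))(v_i-v_{i-1}).\tag{EC.6}$$

By (1), $V(\beta)=\sum_iK(\beta,u_i)/\sigma_i$. For $\beta\in I_j$, the value $K(\beta,u_i)$ is within a factor $e^{2\eta^2}$ of

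$$K(v_j,v_i)=\sigma_i\sigma_je^{-|i-j|\eta/2}.$$

Since $\sum_{k\in\mathbb Z}e^{-|k|\eta/2}=\coth(\eta/4)$, we obtain

$$e^{-2\eta^2}\sigma_j\le V(\beta)\le(1+O(\eta))\frac{4\sigma_j}\eta,\qquad\beta\in I_j.\tag{EC.7}$$

*Step 2: Reduction to estimation.* For $\beta\in I_j$, the optimal order is $x_j$ or $x_{j+1}$. Projecting the policy's order onto $[x_j,x_{j+1}]$ therefore does not increase its cost. Write the projected order as $x_j+y(\beta)/\sigma_j$, with $0\le y(\beta)\le1$. Its regret is

$$\frac{y(\beta)(u_j-\beta)+(\beta-u_j)^+}{\sigma_j}\le\frac{|I_j|}{\sigma_j}.$$

By (EC.6) and (EC.7), its relative regret $r$ is $O(\eta^2)$, so $\ln(1+r)\ge(1-O(\eta))r$.

Define the estimator $\hat u_j=\max I_j-\int_{I_j}y(\beta)\,d\beta$. Among functions $y$ with values in $[0,1]$ and a given integral, the integrated regret is smallest for $y=\mathbf 1\{\beta>\hat u_j\}$. In that case it equals $(\hat u_j-u_j)^2/(2\sigma_j)$. Using (EC.7), we conclude that

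$$\ln\Gamma\ge(1-O(\eta))\,\frac\eta8\sum_{|j|\le m}\frac{(\hat u_j-u_j)^2}{\sigma_j^2}.\tag{EC.8}$$

*Step 3: The estimation error.* For any fixed vector $\mathbf a$, the van Trees inequality (Gill and Levit 1995) states that

$$E(\hat u_j-u_j)^2\ge\frac{a_j^2}{N\,E[\mathcal I(\mathbf u)]+\sum_{|i|\le m}4\pi^2a_i^2/|I_i|^2}.$$

Here $\mathcal I$ is the Fisher information of one observation in the direction $\mathbf a$:

$$\mathcal I(\mathbf u)=\sum_{i=-m}^{m+1}\frac{(a_i-a_{i-1})^2}{u_i-u_{i-1}},\qquad a_{-m-1}=a_{m+1}=0.$$

Choose $a_i=K(v_i,v_j)$. Then $a_j=\sigma_j^2$ and

$$\mathcal I(\mathbf v)=v_j(1-v_j)^2+(1-v_j)v_j^2=\sigma_j^2.$$

By (EC.6), $\mathcal I(\mathbf u)\le(1+O(\eta))\sigma_j^2$.

Since $0\le a_i\le\sigma_i^2$, the prior term in the denominator is $O(m/\eta^4)$. For fixed $\eta$, this is negligible compared with $N\sigma_j^2\ge N^\eta/4$. Hence, for all sufficiently large $N$, uniformly in $j$ and in the policy,

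$$E(\hat u_j-u_j)^2\ge(1-O(\eta))\frac{\sigma_j^2}N.$$

Substituting into (EC.8) gives

$$E[\Gamma-1]\ge E[\ln\Gamma]\ge(1-O(\eta))\frac{\eta(2m+1)}{8N}\ge(1-O(\eta))\frac{\ln N}{4N}.$$

The worst-case risk is at least this Bayes risk, and $\eta$ can be taken arbitrarily small. Q.E.D.
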